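# On Robust Star-Shaped Control Lyapunov Functions for Bilinear Systems with Bounded Inputs: Constant Control Stabilizes All but Boundedly Many Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilinear Koopman models have many states and few inputs. If a certain semidefinite relaxation is exact, a quadratic control Lyapunov function (CLF) for such a model is known to force stabilizability by a constant input. We ask how much richer CLFs can help. Consider any homogeneous bilinear system with $m$ inputs in a compact convex set, with time scaled so that the system matrix has norm at most one. Suppose it has a $C^1$ CLF that is nondecreasing along rays and tolerates a relative model error $\delta$. We prove that some constant input stabilizes all but $(C/\delta)^{m+7}$ modes, whatever the state dimension. Moreover, a constant input and a quadratic function recover almost the whole margin $\delta$ on a subspace of bounded codimension. For quadratic CLFs, only $O(m/\delta^2)$ modes are exceptional. For general ones, superpolynomial growth is unavoidable: we construct systems with a fixed margin in which every admissible constant input leaves $\exp(cm^{1/3})$ modes unstable.

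## I. Introduction

Koopman methods replace a nonlinear control system by a large bilinear one. Controllers are then often designed with a quadratic CLF, with enough slack to absorb the approximation error [2].

Hanna, Hoischen, Hirche and Lederer [1] questioned whether this approach scales. They showed that a quadratic CLF implies a stabilizing constant input whenever a semidefinite relaxation is exact. They proved exactness for one input and observed it numerically when the state dimension $N$ is much larger than the number $m$ of inputs. Two questions remain. In what sense is constant control necessary without exactness? And would polynomial, convex or other CLFs remove the difficulty?

Earlier results require special structure. Exactness has been studied for random quadratic programs [3]. Index theorems [4], [5] show that, for quadratic forms, Finsler's lemma survives up to a few exceptional directions. For nonquadratic CLFs, the closest result we know is due to Blanchini, Colaneri and Valcher [6]. They show that a *positive* switched system has a smooth, homogeneous, copositive CLF exactly when some convex combination of its matrices is Hurwitz.

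We assume no structure or randomness in the matrices. We do assume bounded inputs, a robustness margin $\delta$ relative to the norm of the system matrix, and a $C^1$ CLF that is *star-shaped*, meaning nondecreasing along rays. Homogeneous and convex CLFs are star-shaped. Under these assumptions we obtain three results.

1. Some constant input stabilizes all but $(C/\delta)^{m+7}$ modes, and quadratic functions are nearly optimal up to bounded codimension (Theorem 1). The bounds do not depend on $N$, on the degree or conditioning of the CLF, or on a Lipschitz constant of the feedback.
2. For sufficiently many identical subsystems, and with high probability for large Gaussian models, constant control is necessary with no exceptional modes (Corollaries 1 and 2).
3. At a small fixed margin, homogeneous CLFs can handle $\exp(cm^{1/3})$ exceptional modes (Theorem 2). Quadratic CLFs can handle only $O(m)$ (Proposition 1).

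The main proof constructs a periodic orbit along which the feedback averages to a constant over short intervals. Removing low-frequency variation by a topological argument is an idea from the proof of the planar Dvoretzky theorem due to Gromov and Milman [7], [8]. The lower bound uses vibrational stabilization [9] and a standard low-rank approximation technique [10].

Sections II and III describe the model and the problem. Section IV proves the upper bounds, Section V proves the lower bound, and Section VI discusses what remains open.

## II. Koopman Operator Background

Lifting a control-affine system with a dictionary $z=\Phi(x)\in\mathbb R^N$ and fitting matrices by regression gives a model
$$\dot z=A(u)z+r,\qquad A(u)=A+\sum_{i=1}^m u_iB_i, \tag{1}$$
where $r$ is the model error. The nominal system $r=0$ is the one studied in [1]. Certified designs bound $r$ proportionally to the state and the input [2]. We ask only for tolerance of the state-proportional part,
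$$\|r\|\le\delta\|z\|. \tag{2}$$
As in [1], the matrices are arbitrary and the Lyapunov condition is imposed on all of $\mathbb R^N$.

*Notation.* Norms are Euclidean or spectral, and $\mathrm i$ is the imaginary unit. Modes are eigenvalues, counted with algebraic multiplicity. The letter $C$ denotes absolute constants whose value may change.

## III. Problem Formulation

**Assumption 1.** The input lies in a nonempty compact convex set $U\subset\mathbb R^m$, and $\|A(u)\|\le1$ on $U$.

This assumption is in force unless stated otherwise. The norm bound only fixes the unit of time. If $\|A(u)\|\le a$, our results apply after rescaling, with $\delta/a$ in place of $\delta$.

**Definition 1 (CLF with margin).** A continuous positive definite function $V$, of class $C^1$ away from the origin, is a *CLF with margin* $\delta>0$ if
$$\min_{u\in U}\nabla V(z)^\top A(u)z<-\delta\|\nabla V(z)\|\,\|z\|\qquad\text{for all }z\ne0. \tag{3}$$
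It is *star-shaped* if $\nabla V(z)^\top z\ge0$ for all $z\neq 0$.

Condition (3) says that $V$ can be made to decrease under every error (2), and it forces $\delta<1$. A partition of unity gives a continuous feedback $\kappa:\mathbb R^N\setminus\{0\}\to U$ for which $u=\kappa(z)$ satisfies the strict inequality. By compactness of the sphere, every homogeneous $C^1$ CLF for unconstrained inputs has a positive margin on some ball $U$. Throughout, homogeneity refers to positive scalings.

The following standard converse shows that our results also cover all robust, continuous, homogeneous feedback laws.

**Lemma 1.** Let $\kappa:\mathbb R^N\setminus\{0\}\to U$ be continuous and constant along rays. Suppose it makes the origin of (1) globally asymptotically stable, uniformly over the errors (2). Then there is a homogeneous CLF with margin $\delta$.

*Proof.* The closed loop is a differential inclusion $\dot z\in F(z)$ with a continuous, compact, convex right-hand side, and $F(sz)=sF(z)$ for $s>0$. By [11], there is a smooth, proper, positive definite $V_0$ with $\nabla V_0(z)^\top f<0$ for all $z\ne0$ and $f\in F(z)$. Following [12], set
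$$V(z)=\int_0^\infty s^{-3}\phi(V_0(sz))\,ds,$$
where $\phi$ is smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Then $V$ is homogeneous of degree two. Differentiating under the integral gives $\nabla V(z)^\top f<0$ for all $f\in F(z)$, which implies (3). ∎

Next we measure how far a matrix is from having a robust quadratic Lyapunov function.

**Definition 2 (Defect).** For $\gamma>0$, the *defect* $d_\gamma(M)$ is the smallest codimension of a subspace on which
$$2z^\top QMz+\|Qz\|^2+\gamma^2\|z\|^2\le0 \tag{4}$$
holds for some $Q\succ0$.

This is the Riccati inequality associated with the stability radius [13]. It implies $z^\top QMz\le-\gamma\|Qz\|\|z\|$. Hence, if $d_\gamma(A(u))=0$, the constant input $u$ is stabilizing and $\frac12z^\top Qz$ is a CLF with every margin below $\gamma$.

Our goal is to bound $\min_{u\in U}d_\gamma(A(u))$ independently of $N$, for $\gamma$ close to $\delta$. The next example shows that high dimension alone, without a lower bound on the margin, does not suffice.

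**Example 1.** Let $\Omega\in\mathbb R^{k\times k}$ be skew-symmetric, with $(\Omega,b)$ controllable. Up to time scaling, consider the system with two real inputs
$$\dot z=(\Omega-\sigma I)z+b\,(b^\top z+v\,b^\top\bar z),\qquad z\in\mathbb C^k,\quad v\in\mathbb C,\quad |v|\le1 .$$
For $V=\frac12\|z\|^2$ we have $\min_v\dot V=-\sigma\|z\|^2$, so $V$ is a CLF when $\sigma>0$. A constant $v$ can be made real and nonnegative by a phase rotation of $z$. Then $\operatorname{Re}z$ evolves under $\Omega-\sigma I+(1+v)bb^\top$. At $\sigma=0$, controllability puts all eigenvalues of this matrix in the open right half-plane. So for small $\sigma>0$, every admissible constant input leaves at least half of the modes unstable.

## IV. Constant Control on All but Boundedly Many Modes

Section IV-A relates the defect to the spectrum, and Section IV-B provides two topological tools. We then study the matrices $A(u)-\rho I$, which are robustly stable at $\rho=2$. Section IV-C shows that one can pass from $\rho=2$ to $\rho=0$ through matrices with few approximate eigenvectors at imaginary frequencies. Section IV-D shows that little stability is lost in each step of this passage. The main theorem and its consequences follow in Sections IV-E and IV-F.

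### A. From the Defect to the Spectrum

**Lemma 2.** Let $\|M\|\le1$ and $0<\gamma\le1$.

(i) At most $18\,d_\gamma(M)/\gamma^2$ eigenvalues of $M$ have real part at least $-\gamma/2$.

(ii) If $\|M'-M\|\le\eta<\gamma$, then $d_{\gamma-\eta}(M')\le d_\gamma(M)$.

*Proof.* Let (4) hold on a subspace $E$ of codimension $d=d_\gamma(M)$.

(i) Unit vectors in $E$ satisfy $\|Qz\|^2+\gamma^2\le2\|Qz\|$, so $\gamma^2/2\le\|Qz\|\le2$. Thus $Q$ has at most $d$ eigenvalues on each side of the interval $[\gamma^2/2,2]$. Move these to the nearest endpoint and call the resulting matrix $P$. Then (4) holds for $P$ on a subspace of codimension at most $3d$.

The matrix $\hat M=P^{1/2}MP^{-1/2}$ therefore satisfies $\xi^\top\hat M\xi\le-\gamma\|\xi\|^2$ on a subspace $E'$ of codimension at most $3d$. Also $\|\hat M\|\le2/\gamma$.

Suppose $k$ eigenvalues have real part at least $-\gamma/2$. The corresponding real invariant subspace of $\hat M$ has an orthonormal basis with at most $3d$ vectors outside $E'$. Taking the trace on this subspace gives
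$$-k\gamma/2\le-k\gamma+3d(\gamma+2/\gamma),$$
so $k\le18d/\gamma^2$.

(ii) We have $2\eta\|Qz\|\|z\|\le(\eta/\gamma)(\|Qz\|^2+\gamma^2\|z\|^2)$. Hence $(1-\eta/\gamma)Q$ satisfies (4) on $E$ for $M'$ and $\gamma-\eta$. ∎

### B. Topological Tools

**Lemma 3 (Selection).** Let a finite group $G$ act orthogonally on a Euclidean space $\mathcal E$. Let it also act on a finite cell complex $\mathbb S$, permuting the cells freely. Let $H_\theta$, $\theta\in\mathbb R^d$, be a continuous family of $G$-invariant quadratic forms on $\mathcal E$. Suppose $H_\theta$ has more than $D=d+\dim\mathbb S$ positive eigenvalues for every $\theta$ in a compact set $Z$.

Then there are $\alpha>0$ and a continuous map $c:\mathbb R^d\times\mathbb S\to\mathcal E$, equivariant in its second argument, such that $\|c\|\le1$ and $H_\theta(c(\theta,s))\ge\alpha$ on $Z\times\mathbb S$.

*Proof.* Choose $\alpha>0$ and a compact polyhedral neighborhood $Z'$ of $Z$ on which $H_\theta$ has more than $D$ eigenvalues above $(2D+1)\alpha$. Subdivide $Z'$ so that $H_\theta$ varies by at most $\alpha$ in norm on each cell. We construct $c$ by induction on the $j$-skeleton of $Z'\times\mathbb S$, with
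$$\|c\|=1,\qquad H_\theta(c)>(2D+1-2j)\alpha .$$
It suffices to treat one cell in each $G$-orbit. For vertices, choose a top eigenvector.

For a cell of dimension $1\le j\le D$, fix a parameter $\theta_0$ of that cell. Its boundary is already mapped into
$$\{c:\ \|c\|=1,\ H_{\theta_0}(c)>(2D+2-2j)\alpha\}.$$
This set deformation retracts onto the unit sphere of the spectral subspace for eigenvalues above the stated level. That sphere has dimension at least $D>j-1$. So the map extends over the cell within this set, and the extension satisfies the required inequality.

Finally, multiply $c$ by a cutoff in $\theta$ that equals one on $Z$ and is supported in the interior of $Z'$. ∎

This lemma already settles the quadratic case, by an index argument in the spirit of [4], [5].

**Proposition 1.** If a quadratic CLF has margin $\delta$, then $d_\delta(A(u))\le m+1$ for some $u\in U$. This input stabilizes all but at most $18(m+1)/\delta^2$ modes.

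*Proof.* Let $V=\frac12z^\top Qz$. The function $\tau(z)=\delta\|z\|/\|Qz\|$ takes values in a compact interval $\mathcal I\subset(0,\infty)$. Put
$$H_{(u,\tau)}(z)=2\tau z^\top QA(u)z+\tau^2\|Qz\|^2+\delta^2\|z\|^2 .$$
By (3), $H_{(\kappa(z),\tau(z))}(z)<0$ for $z\ne0$.

Suppose every $H_\theta$ with $\theta\in U\times\mathcal I$ had more than $m+1$ positive eigenvalues. Lemma 3, with $G$ trivial and $\mathbb S$ a point, would give a continuous $c$ with $H_\theta(c(\theta))>0$. A Brouwer fixed point of $\theta\mapsto(\kappa(c(\theta)),\tau(c(\theta)))$ then gives a contradiction. So, for some $(u,\tau)$, the matrix $\tau Q$ satisfies (4) for $A(u)$ and $\delta$ in codimension at most $m+1$. Now apply Lemma 2(i). ∎

General CLFs require a combination of the Brouwer and Borsuk–Ulam theorems. We use the following classical congruence [14, Ch. II]. Consider a $\mathbb Z_p$-equivariant self-map of a real representation, with $p$ prime, that does not vanish on the boundary of a bounded invariant convex neighborhood of $0$. Its degree is congruent modulo $p$ to the degree of its restriction to the fixed subspace.

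**Lemma 4.** Let $p$ be an odd prime. Let $\mathbb Z_p$ act orthogonally on Euclidean spaces $X$ and $W$, fixing no nonzero vector of $W$. Let $\mathbb S$ be the unit sphere of $W\oplus\mathbb C$, where the generator multiplies $\mathbb C$ by $e^{2\pi\mathrm i/p}$. Let $\mathcal C\subset X$ be nonempty, compact, convex and invariant. Then for every continuous equivariant map
$$(f_1,f_2):\mathcal C\times\mathbb S\to\mathcal C\times W$$
there is a point $(x,s)$ with $f_1(x,s)=x$ and $f_2(x,s)=0$.

*Proof.* Let $P_{\mathcal C}$ be the nearest-point projection onto $\mathcal C$, and take $R>\max_{x\in\mathcal C}\|x\|$. For $\|x\|\le R$, $t\in[0,1]$ and $s\in\mathbb S$, define
$$\Psi(x,ts)=\big(x-tf_1(P_{\mathcal C}x,s),\ tf_2(P_{\mathcal C}x,s),\ 0\big)\in X\oplus W\oplus\mathbb C .$$
This map is continuous and equivariant. If the conclusion fails, it has no zero on the boundary of its domain. Its image lies in a proper subspace, so its degree is $0$. On the fixed subspace we have $t=0$, so $\Psi$ is the identity there and has degree $1$. This contradicts the congruence. ∎

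### C. Periodic Orbits with Constant Average Input

Fix a star-shaped CLF $V$ with margin $\delta$, a continuous feedback $\kappa$ for it, and $0<\varepsilon\le\delta/2$. Set
$$\eta=\varepsilon/6,\quad\gamma=\delta-\varepsilon,\quad\gamma_+=\gamma+\eta,\quad J=\lceil2/\eta\rceil,\quad T=2\pi/\eta .$$
By Bertrand's postulate, choose a prime $p\in[7/\eta^2,14/\eta^2]$. Put $h=T/p$ and $K=(m+1)p$. Since $\eta<1/12$, we have $h\le\eta$ and $p>4J$.

For $\theta=(u,\rho)$, write $M_\theta=A(u)-\rho I$. Let $n(\theta)$ be the total number of singular values strictly below $\gamma_+$ of the matrices
$$\mathrm ij\eta I-M_\theta,\qquad j=1,\dots,J.$$
Define
$$\Theta=U\times[0,2],\qquad\mathcal T=\{\theta\in\Theta:\ n(\theta)<K\}.$$
The set $\mathcal T$ is compact. It contains $U\times\{2\}$, where all these singular values are at least one.

**Lemma 5.** Some connected component of $\mathcal T$ meets both $U\times\{0\}$ and $U\times\{2\}$.

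*Proof.* Suppose not. We construct a closed curve along which $V$ strictly decreases.

*Step 1: a separating set.* In a compact metric space, components and quasicomponents coincide. So $\mathcal T$ splits into disjoint compact sets $F_0$ and $F_2$, where $F_2$ contains $U\times\{2\}$ and misses $U\times\{0\}$. Choose a continuous $g:\Theta\to[-1,1]$ equal to $-1$ on $F_0\cup(U\times\{0\})$ and to $1$ on $F_2$. Then $n(\theta)\ge K$ on $Z=g^{-1}(0)$.

*Step 2: a family of loops.* For $c\in\mathcal E=(\mathbb C^N)^J$, define
$$z(t)=\operatorname{Re}\sum_{j=1}^Jc_je^{\mathrm ij\eta t},\qquad w=\dot z-M_\theta z,\qquad q=\gamma_+^2\|z\|^2-\|w\|^2 .$$
The function $q$ is a $T$-periodic trigonometric polynomial of degree at most $2J$. Its mean is
$$H_\theta(c)=\frac12\sum_{j=1}^J\Big(\gamma_+^2\|c_j\|^2-\|(\mathrm ij\eta I-M_\theta)c_j\|^2\Big).$$
As a real quadratic form, $H_\theta$ has $2n(\theta)$ positive eigenvalues. It is invariant under the action of $\mathbb Z_p$ that shifts time by $h$.

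Let $W$ be the space of $p$-tuples of vectors in $\mathbb R^{m+1}$ with zero sum, with the cyclic shift action. Let $\mathbb S$ be as in Lemma 4. The action on $\mathbb S$ is free, so a triangulation of the quotient lifts to a cell structure as required in Lemma 3. Moreover,
$$m+1+\dim\mathbb S=(m+1)p+1<2K .$$
Lemma 3 gives an equivariant $c(\theta,s)$ with $\|c\|\le1$ and $H_\theta(c)\ge\alpha>0$ on $Z\times\mathbb S$. From now on, $z$, $w$ and $q$ are built from $c(\theta,s)$.

*Step 3: closing the feedback loop.* Let $L$ be a positive integer and $t_l=lh/L$. Let $\mathcal V$ be the compact convex set of $T$-periodic $U$-valued functions that are constant on each $[t_l,t_{l+1})$. For $v\in\mathcal V$, let $\hat v$ be the step function of its averages over the longer intervals $[lh,(l+1)h)$. Put
$$R_v(t)=\int_0^t\big(A(v(t'))-A(\hat v(t'))\big)\,dt',\qquad y=(I+R_v)z .$$
Since $A(\cdot)$ is affine, $R_v$ vanishes at all multiples of $h$. Hence it is $T$-periodic, it is compatible with shifts by $h$, and $\|R_v\|\le h\le\eta$.

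Let $\tilde\kappa:\mathbb R^N\to U$ be continuous and equal to $\kappa$ on $\{\|y\|\ge\sqrt\alpha/2\}$. On $(\Theta\times\mathcal V)\times\mathbb S$, let $f_1$ have the following three components:

- the mean of $v$;
- the point of $[0,2]$ nearest to $\rho-g(\theta)$;
- the step function with value $\tilde\kappa(y(t_l))$ on $[t_l,t_{l+1})$.

Let $f_2\in W$ be the tuple $(\hat v(lh),q(lh))_{l=0}^{p-1}$ minus its mean. Both maps are continuous and equivariant, with $\mathbb Z_p$ acting trivially on $\Theta$.

At the point supplied by Lemma 4, we have $\hat v\equiv u$. The boundary values of $g$ exclude $\rho=0$ and $\rho=2$, so $g(\theta)=0$. Also, $q$ takes the same value at $p>4J$ points of a period, so it is constant. Thus $q\equiv H_\theta(c)\ge\alpha$, and at all times
$$\|w\|\le\gamma_+\|z\|,\qquad\|y\|\ge(1-\eta)\|z\|\ge\sqrt\alpha/2 .$$
In particular, $v(t_l)=\kappa(y(t_l))$.

*Step 4: the contradiction.* Differentiating $y$ gives, almost everywhere,
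$$\dot y=(A(v)-\rho I)y+e,\qquad e=\big(R_vA(u)-A(v)R_v\big)z+(I+R_v)w .$$
Because $\gamma_++4\eta<1$,
$$\|e\|\le(\gamma_++3\eta)\|z\|\le(\gamma_++4\eta)\|y\| .$$
The curves $y$ are bounded and Lipschitz uniformly in $L$, and $\tilde\kappa$ does not depend on $L$. For large $L$, uniform continuity therefore gives $\|A(v(t))-A(\kappa(y(t)))\|\le\eta$ for all $t$. Since $\gamma_++5\eta=\delta$,
$$\dot y=A(\kappa(y))y-\rho y+r,\qquad\|r\|\le\delta\|y\| .$$
By (3) and star-shapedness, $\frac d{dt}V(y)<-\rho\nabla V(y)^\top y\le0$ almost everywhere. This is impossible, because $y$ is periodic. ∎

### D. Riccati Inequalities along the Component

We use the Kalman–Yakubovich–Popov (KYP) lemma in the following form [15]. Let $(M,B)$ be controllable and let $F(z,w)$ be a real quadratic form. Suppose its Hermitian extension is nonnegative whenever $\mathrm i\omega z=Mz+Bw$ with $\omega\in\mathbb R$. Then some real symmetric $Q$ satisfies $2z^\top Q(Mz+Bw)\le F(z,w)$ for all real $z,w$.

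**Lemma 6.** For each $\theta\in\mathcal T$, one can choose a symmetric matrix $Q_\theta$ with the following properties.

(i) Inequality (4) holds for $(Q_\theta,M_\theta)$ on a subspace $E_\theta$ of codimension at most $2K$. If $\rho=2$, then $Q_\theta=I$.

(ii) Let $\nu(\theta)$ be the number of nonpositive eigenvalues of $Q_\theta$. If $\theta,\theta'\in\mathcal T$ and $\|M_\theta-M_{\theta'}\|\le\gamma/2$, then $|\nu(\theta)-\nu(\theta')|\le452K/\gamma^2$.

*Proof.* (i) Take the right singular vectors counted by $n(\theta)$. Let $\Pi$ be the orthogonal projection onto the span of their real and imaginary parts, so that $\operatorname{rank}\Pi\le2K$. We claim that
$$\|(\mathrm i\omega I-M_\theta)z\|^2+\|\Pi z\|^2\ge\gamma^2\|z\|^2\qquad(\omega\in\mathbb R,\ z\in\mathbb C^N). \tag{5}$$
For $\omega=j\eta$ with $1\le j\le J$, this holds even with $\gamma_+$ in place of $\gamma$. Every $\omega\in[0,2]$ is within $\eta$ of such a frequency, which gives (5) on $[0,2]$. For $\omega>2$, the first term alone is at least $\|z\|^2$. Negative frequencies follow by conjugation.

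Apply the KYP lemma with $B=I$ and $F=\|w\|^2+\|\Pi z\|^2-\gamma^2\|z\|^2$, and then set $w=Q_\theta z$. This yields
$$2z^\top Q_\theta M_\theta z+\|Q_\theta z\|^2+\gamma^2\|z\|^2\le\|\Pi z\|^2 . \tag{6}$$
Take $E_\theta=\ker\Pi$. For $\rho=2$, the matrix $Q_\theta=I$ satisfies (6) directly. Since $\|M_\theta\|\le3$, inequality (6) also gives $\|Q_\theta\|<7$.

(ii) For $z\in E_\theta\cap E_{\theta'}$,
$$2z^\top Q_{\theta'}M_\theta z\le-\gamma^2\|z\|^2-\|Q_{\theta'}z\|^2+\gamma\|Q_{\theta'}z\|\|z\|\le-\tfrac34\gamma^2\|z\|^2 .$$
The final bound also holds with $Q_\theta$ in place of $Q_{\theta'}$, and hence for every $Q$ on the segment between them. Each such $Q$ satisfies $\|Qz\|\ge\gamma^2\|z\|/8$ on $E_\theta\cap E_{\theta'}$. It therefore has at most $4K$ eigenvalues in $(-\gamma^2/8,\gamma^2/8)$.

Divide the segment into $\lceil112/\gamma^2\rceil$ equal steps, each of norm less than $\gamma^2/8$. By Weyl's inequality, the number of nonpositive eigenvalues changes by at most $4K$ in each step. ∎

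### E. Constant Control

**Theorem 1.** Under Assumption 1, suppose (1) has a star-shaped CLF with margin $\delta$. Then for every $0<\varepsilon\le\delta/2$ there is a constant input $u\in U$ with
$$d_{\delta-\varepsilon}(A(u))\le(C/\delta)^{m+3}\,\varepsilon^{-2}.$$
In particular, for some $u\in U$, all but at most $(C/\delta)^{m+7}$ eigenvalues of $A(u)$ have real part less than $-\delta/4$. The constant $C$ is absolute.

*Proof.* By Lemma 5, there is a finite chain in $\mathcal T$ from $\rho=2$ to $\rho=0$ in which consecutive matrices $M_\theta$ differ by at most $\gamma/2$. Take a shortest such chain. Its even-indexed matrices are then pairwise more than $\gamma/2$ apart. They lie in a set of diameter at most $4$, inside an affine space of dimension at most $m+1$. Comparing volumes shows that there are at most $(1+16/\gamma)^{m+1}$ of them. So the chain has at most $2(17/\gamma)^{m+1}$ steps.

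At the start of the chain, $\nu=0$. By Lemma 6, its endpoint $\theta=(u,0)$ satisfies
$$\nu(\theta)\le904\,K\gamma^{-2}(17/\gamma)^{m+1}.$$
Replace the nonpositive eigenvalues of $Q_\theta$ by $1$, obtaining $Q\succ0$. On the positive spectral subspace of $Q_\theta$ we have $Qz=Q_\theta z$. So (4) holds for $(Q,A(u))$ on the intersection of that subspace with $E_\theta$. Consequently,
$$d_\gamma(A(u))\le2K+\nu(\theta).$$
The first claim follows from $K\le504(m+1)/\varepsilon^2$ and $\gamma\ge\delta/2$. For the second, take $\varepsilon=\delta/2$ and apply Lemma 2(i). ∎

### F. When Constant Control Is Exactly Necessary

If instability always involves many modes, there is no room for exceptional ones. For ensembles of identical subsystems, even the optimal margin is asymptotically that of a constant input with a quadratic function.

**Corollary 1.** Under Assumption 1, let $A(u)=I_k\otimes A_0(u)$, and suppose there is a star-shaped CLF with margin $\delta$. If $0<\varepsilon\le\delta/2$ and $k>(C/\delta)^{m+5}\varepsilon^{-2}$, then some constant input in $U$ is stabilizing. With this input, a quadratic CLF has margin $\delta-\varepsilon$.

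*Proof.* Apply Theorem 1 with $\varepsilon/2$. Put $\gamma=\delta-\varepsilon/2$, $M=A(u)$ and $d=d_\gamma(M)$. For a suitable $C$, we have $k>18d/\gamma^2$. Every eigenvalue of $M$ has multiplicity at least $k$, so $M$ is Hurwitz by Lemma 2(i).

On the complexification of the subspace in (4), for every real $\omega$,
$$\gamma^2\|z\|^2\le2\operatorname{Re}z^*Q(\mathrm i\omega I-M)z-\|Qz\|^2\le\|(\mathrm i\omega I-M)z\|^2 .$$
Thus at most $d<k$ singular values of $\mathrm i\omega I-M$ lie below $\gamma$. By multiplicity, none do. So (5) holds with $\Pi=0$, and the KYP lemma gives a symmetric solution of (4) on all of $\mathbb R^N$. It is positive definite because $M$ is Hurwitz. ∎

**Corollary 2.** Fix $m$, a compact convex $U$, a number $\delta>0$ and real numbers $\alpha_0,\dots,\alpha_m$. Without rescaling time, let $A=\alpha_0I+G_0$ and $B_i=\alpha_iI+G_i$, where all entries of the $G_i$ are independent $\mathcal N(0,1/N)$ variables. The probability that (1) has a star-shaped CLF with margin $\delta$, but no stabilizing constant input in $U$, tends to zero as $N\to\infty$.

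*Proof.* For fixed $u$, the eigenvalue distribution of $A(u)$ converges to the uniform law on the disc with center $\alpha_0+\sum_i\alpha_iu_i$ and radius $\sqrt{1+\|u\|^2}$. With probability tending to one, no eigenvalue lies outside a given neighborhood of this disc, and all $\|G_i\|\le3$ [16]. If one of these discs lies in the open left half-plane, the corresponding input is stabilizing with probability tending to one.

Otherwise, fix a finite net in $U$ fine enough that, when all $\|G_i\|\le3$, it approximates every $A(u)$ within $\delta/4$. With probability tending to one, each net point has a number of eigenvalues proportional to $N$ with real part at least $-\delta/8$. If the CLF existed, Theorem 1 and Lemma 2, after a fixed rescaling of time, would bound this number independently of $N$ at some net point. ∎

## V. A Superpolynomial Advantage of Nonquadratic CLFs

The bound in Proposition 1 is linear in $m$, while that in Theorem 1 is exponential. We now show that the latter cannot be made polynomial. In our construction, a few inputs concentrate the energy of many oscillators in a single one. That oscillator then supplies the phase of a resonant input that damps them all.

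**Theorem 2.** There are absolute constants $c,C>0$ with the following property. For each $k\ge2$, some system satisfying Assumption 1, with $N=4k$ and $m\le C\log^3k$, has a homogeneous CLF with margin $c$. Yet for every $u\in U$, half of the eigenvalues of $A(u)$ have positive real part.

*Proof.* Let $\beta>0$ be a sufficiently small absolute constant. Constants in $O(\cdot)$ depend on neither $\beta$ nor $k$. For $z=(x,y)\in\mathbb C^k\times\mathbb C^k$, consider
$$\dot x=\Big(\mathrm iI+\frac{\beta^2}5(3I+D)\Big)x-\beta vy+r_x,\qquad\dot y=-y+\beta\bar vx+r_y, \tag{7}$$
with $\|r\|\le\beta^3\|z\|$. The inputs are $v\in\mathbb C$ with $|v|\le1$, and a diagonal matrix $0\preceq D\preceq I$. Step 5 reduces the number of inputs.

*Step 1: eliminating $y$.* While $\|y\|\ge\|x\|$, the norm $\|z\|$ decays at rate at least $1/4$, and $\|y\|^2-\|x\|^2$ decreases. So the cone $\|y\|\le\|x\|$ is forward invariant, and it suffices to study nonzero solutions that start in it.

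Define a scalar $b$ by $\dot b=-(1+\mathrm i)b+\bar v$ and $b(0)=0$. Then $|b|\le1$. In the cone, $\dot x=\mathrm ix+O(\beta)\|x\|$. Hence $e=y-\beta bx$ satisfies
$$\dot e=-e+\beta b(\mathrm ix-\dot x)+r_y=-e+O(\beta^2)\|x\| .$$
Since $\frac d{dt}\log\|x\|=O(\beta)$, we get $\|e\|=O(\beta^2)\|x\|$ for $t\ge T_0=4\log(1/\beta)$. For these times,
$$\dot x=\Big((\mathrm i-\beta^2vb)I+\frac{\beta^2}5(3I+D)\Big)x+O(\beta^3)\|x\| . \tag{8}$$

*Step 2: resonance.* Suppose that $|v|=1$ and $\dot v=(\mathrm i+O(\beta^2))v$ on a subinterval of $[T_0,\infty)$. There,
$$\tfrac d{dt}(vb)=1-vb+O(\beta^2).$$
After the first $T_0$ time units of this interval, $vb=1+O(\beta^2)$. Then (8) gives
$$\tfrac d{dt}\log\|x\|\le-\beta^2/10 . \tag{9}$$

*Step 3: the feedback.* Put $\mu_j=|x_j|^2/\|x\|^2$, and write $\langle F\rangle=\sum_jF_{jj}\mu_j$ for diagonal $F$. For $\tau\in[0,k]$, define
$$D(\tau)_{jj}=\min\{1,\max\{0,j-\tau\}\}.$$
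As $\tau$ runs from $0$ to $k$, the value $\langle D(\tau)\rangle$ goes monotonically from $1$ to $0$. Therefore
$$\langle D(\tau)\rangle=\frac13+\frac\tau{3k} \tag{10}$$
has a unique solution $\tau(x)\in(0,k)$, which is continuous in $x\neq 0$. Choose
$$D=D(\tau(x)),\qquad v=\sum_j\chi(\mu_j)\frac{x_j}{|x_j|},$$
where $\chi:[0,1]\to[0,1]$ is continuous, zero on $[0,\frac12]$ and one on $[\frac34,1]$. At most one summand is nonzero, so $|v|\le1$.

To define the feedback for all $z\ne0$, multiply $\tau$ and $v$ by a cutoff in $\|x\|/\|z\|$ that is one on the cone and zero near $x=0$. The result is continuous and constant along rays.

*Step 4: concentration of energy.* For a constant diagonal matrix $0\preceq F\preceq I$, equation (8) gives
$$\tfrac d{dt}\langle F\rangle=\tfrac25\beta^2\big(\langle FD\rangle-\langle F\rangle\langle D\rangle\big)+O(\beta^3). \tag{11}$$
Take $F=D(l)$ for an integer $l$, so that $F$ is a projection. By (10), the expression in parentheses is at least $2/9$ when $\tau=l$. It is at least $1/5$ when $|\tau-l|\le1/100$. Thus $\langle D(l)\rangle$ increases whenever $\tau$ is near $l$.

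Since $\tau\ge l$ is equivalent to $\langle D(l)\rangle\ge\frac13+\frac l{3k}$, it follows that $\lfloor\tau\rfloor$ never decreases. Hence $[T_0,\infty)$ splits into at most $k$ intervals, on each of which $\tau\in[j-1,j)$ for a fixed $j$.

On such an interval, put $\mu_-=\sum_{l<j}\mu_l$ and $\mu_+=\sum_{l>j}\mu_l$. Equations (10) and (11) imply
$$\dot\mu_-\le-\tfrac2{15}\beta^2\mu_-+O(\beta^3),\qquad\dot\mu_+\ge\tfrac2{15}\beta^2\mu_+-O(\beta^3).$$
Integrate the first inequality forward and the second backward, using $\mu_\pm\le1$. At distance at least $30/\beta^2$ from the finite endpoints of the interval, this gives $\mu_\pm\le e^{-4}+O(\beta)\le1/8$.

At these times $\mu_j\ge3/4$, so $v=x_j/|x_j|$. By (8), $\dot v=(\mathrm i+O(\beta^2))v$, and Step 2 applies. Thus (9) holds outside a set of times of total length $O(k/\beta^2)$. The growth rate on that set is bounded, so all solutions satisfy
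$$\|z(t)\|\le e^{O(k/\beta^2)}e^{-\beta^2t/10}\|z(0)\| .$$

*Step 5: reducing the number of inputs.* Let $\ell=\lceil\log_2k\rceil$. Each set $\{l+1,\dots,2^\ell\}$ is a disjoint union of at most $\ell+1$ dyadic intervals, and each $j$ lies in $\ell+1$ dyadic subintervals of $\{1,\dots,2^\ell\}$. So for integers $0\le l\le k$, we can write $D(l)_{jj}$ as the inner product of a zero-one vector depending on $j$ and one depending on $l$. Both have squared norm at most $\ell+1$.

The Johnson–Lindenstrauss lemma [17] gives a linear map into dimension $O(\epsilon^{-2}\log k)$ that preserves the squared norms of $O(k^2)$ given vectors within a factor $1\pm\epsilon$. Apply it to the sums and differences of these vectors with $\epsilon=\beta/(\ell+1)$, as is standard for approximate rank [10]. We obtain $a_j,\xi_l\in\mathbb R^{m'}$ with
$$m'=O(\beta^{-2}\log^3k),\qquad|a_j^\top\xi_l-D(l)_{jj}|\le\beta .$$

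In (7), replace $D$ by $\operatorname{diag}(a_j^\top\xi)$, with the new input $\xi\in\operatorname{conv}\{\xi_0,\dots,\xi_k\}$. Use the feedback $\xi=\xi(\tau)$ that interpolates the $\xi_l$ linearly. Since $D(\tau)$ is also linear between integers, this changes the closed-loop vector field by at most $\beta^3\|z\|/5$. The new system therefore tolerates errors $\|r\|\le\frac45\beta^3\|z\|$.

Its matrices have norm at most $2$. After rescaling time by this factor, Lemma 1 gives a homogeneous CLF with margin $\frac25\beta^3$.

*Step 6: constant inputs.* Under a constant input, the unscaled nominal system splits into $k$ complex $2\times2$ blocks. Each has characteristic polynomial
$$(\lambda-\mathrm i-\beta^2s)(\lambda+1)+\beta^2|v|^2,\qquad\tfrac{3-\beta}5\le s\le\tfrac{4+\beta}5 .$$
One root is near $-1$. The other is $\mathrm i+\beta^2\big(s-|v|^2/(1+\mathrm i)\big)+O(\beta^4)$. Its real part is at least $\beta^2(s-\frac12)-O(\beta^4)>0$. So the real system has exactly $2k$ unstable eigenvalues. ∎

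By Proposition 1, any quadratic CLF for these systems has margin $O(k^{-1/2}\log^{3/2}k)$.

The construction also shows that Theorem 1 reflects a limitation of static feedback rather than a lack of control authority. Set $D=0$ in (7), leaving two real inputs. By Steps 1 and 2, the periodic input $v=e^{\mathrm it}$ is stabilizing and tolerates relative error $\beta^3$ for every $k$. By Step 6 and Theorem 1, every star-shaped CLF for the same system has margin $O(k^{-1/9})$.

## VI. Conclusion

The link between CLFs and constant control found in [1] extends, up to boundedly many modes, well beyond quadratic functions and exact relaxations. With bounded inputs and a fixed relative margin, every star-shaped CLF implies that a constant input stabilizes all but a dimension-independent number of modes. For a small fixed margin and large $m$, the worst-case number lies between $\exp(cm^{1/3})$ and $\exp(O(m))$. For quadratic CLFs it is $O(m)$.

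The gap between these exponents remains open, as does the case of CLFs that are not star-shaped. Our bounds also do not cover time-varying or dynamic controllers, nonsmooth CLFs, or Lyapunov conditions imposed only on the lifted manifold. The periodic example shows that time variation can remove the obstruction.
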